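# Optimal Regret for Anytime-Valid Monitoring of Robust Stochastic Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A guarantee proved for a robust stochastic model applies only while the environment stays within that model. A runtime monitor checks this by betting against the model, and the evidence it loses while learning how to bet delays its alarm. Kurečka et al. bound this *regret*, relative to linear monitors with $d$ features, by $d\log T+O(1)$ after $T$ steps. Their result covers scale bets on polytopic models and reverse information projection (RIPr) bets on interval models. We determine the optimal regret up to an additive constant. It is $\frac d2\log T$ for scale bets and $\frac d2\log(T\log\log T)$ for RIPr bets on interval models. For RIPr bets on general polytopic models with $n$ successors, it is $\frac d2\log(nT\log\log T)$. All three rates are attained by a penalised maximum over the linear monitors. We also show that the mixture of linear monitors does not attain them.

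## 1 Introduction

*Monitoring by Betting.* A robust model lists the plausible successor distributions after each history. A monitor should raise an alarm soon after the environment departs from the model, while keeping the probability of a false alarm below $\alpha$ over the whole run. Kurečka, Andriushchenko, Češka, Paoletti and Novotný [11] developed a betting framework for this task. Their *linear monitor* with parameter $\theta\in\mathbb R^d$ gives the successors log-linear weights. It turns the weights into a fair bet by the *scale* or the *RIPr* construction and accumulates wealth $W^\theta_t$.

*The Cost of Learning.* A good parameter is not known beforehand, so [11] averages $W_t^\theta$ over $\theta\sim\mathcal N(0,\sigma^2I_d)$. For features bounded by $B$, their main guarantee [11, Theorem 5] states that the mixture $W^{\rm ML}$ satisfies

$$\log W_T^{\theta}-\log W_T^{\rm ML}\le \frac{\|\theta\|_2^2}{2\sigma^2}+d\log(1+2BT\sigma)+\frac d2 \tag{1}$$

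for all $\theta$, all $T\ge1$ and all trajectories.

*Our Motivation.* This leaves two questions. First, smooth parametric families admit regret $\frac d2\log T$, but robust bets have kinks wherever the active constraints of the model change. Is the factor of two in (1) the price of robustness? Second, (1) covers RIPr bets only on interval models, although [11] finds RIPr the more flexible construction. What happens on other polytopes?

### 1.1 Our Approach and Contributions

*Optimal Regret.* We answer both questions. The table omits additive terms that are independent of $T$ and of the number $n$ of successors.

| Bets | Uncertainty sets | Bound of [11] | Optimal regret |
|---|---|---|---|
| Scale | polytopes | $d\log T$ | $\frac d2\log T$ |
| RIPr | intervals | $d\log T$ | $\frac d2\log(T\log\log T)$ |
| RIPr | polytopes | none | $\frac d2\log(nT\log\log T)$ |

The upper bounds are explicit and hold on every trajectory at every time (Theorem 1). The second one also covers $L^1$ balls.

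*Penalised Monitors.* Our monitor fits $\theta$ in hindsight and subtracts a penalty. For scale bets, validity follows by applying the argument of Kakade and Ng [9] separately to each environment allowed by the model. RIPr bets remain non-smooth even after the environment is fixed. We handle them by observing that a narrow peak of $\theta\mapsto W_t^\theta$ forces large gradients nearby. After normalisation these gradients are martingales, so one can bet on them too.

*Lower Bounds.* The iterated logarithm is necessary already with two states (Theorem 3). On general polytopes, the regret is linear in $T$ if $n$ is unrestricted (Theorem 2). Thus no wealth process extends (1) as it stands to that case. Finally, the mixture itself can lose $d\log T$, so a sharper analysis of it would not suffice (Proposition 1).

## 2 Setup and Notation

We use the framework of [11]. Logarithms are natural, and $\Delta(\mathcal X)$ is the set of distributions on $\mathcal X$. The support of a set of distributions is the union of their supports.

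### 2.1 Robust Models and Monitors

Let $\mathcal X$ and $\mathcal A$ be finite sets of states and actions. A history is a sequence $h_t=(x_0,a_0,\dots,x_t,a_t)$, and $H_t$ denotes the random history. A process is *adapted* if its value at time $t$ is determined by $(H_{t-1},X_t)$.

A *polytopic model* $\delta$ assigns a nonempty polytope $\delta(h)\subseteq\Delta(\mathcal X)$ to each history. It is an *interval model* if these polytopes are given by bounds $a_x\le p(x)\le b_x$. We assume $|\operatorname{supp}\delta(h)|\le n$ throughout.

A law $P$ on trajectories is *consistent* if $P(X_{t+1}=\cdot\mid H_t)\in\delta(H_t)$ almost surely for all $t$. The initial state and the actions are unrestricted. A monitor is an adapted alarm rule. It is *$\alpha$-valid* if, under every consistent law, it ever raises an alarm with probability at most $\alpha$. An outcome outside $\operatorname{supp}\delta(h_t)$ permits an immediate alarm, so we only consider trajectories without such outcomes.

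A *fair bet* for $\mathcal U$ is a function $e\ge0$ with $\mathbb E_p[e]\le1$ for all $p\in\mathcal U$. A *wealth process* has the form $W_t=\prod_{j=1}^t e(X_j;H_{j-1})$, where each $e(\cdot\,;h)$ is fair for $\delta(h)$. It is a supermartingale under every consistent law.

### 2.2 Linear Monitors

Each history $h$ provides feature vectors $\varphi_x\in\mathbb R^d$, $x\in\mathcal X$, with $\|\varphi_x\|_\infty\le B$ for a constant $B>0$. Put $\mathcal U=\delta(h)$ and $w_x=\exp(\varphi_x\cdot\theta)$. Let $q_\theta$ be the distribution on $\operatorname{supp}\mathcal U$ proportional to $w$. The two constructions are

$$\text{scale: } e^\theta(x)=\frac{w_x}{\max_{p\in\mathcal U}\mathbb E_p[w]},\qquad \text{RIPr: } e^\theta(x)=\frac{q_\theta(x)}{p^*_\theta(x)},$$

where $p^*_\theta$ minimises $\mathrm{KL}(q_\theta\|p)$ over $p\in\mathcal U$. This minimiser is unique and positive on $\operatorname{supp}\mathcal U$, and the RIPr bet is fair ([12], [11, Theorem 3]). We write $W_t^\theta$ for the resulting wealth process.

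## 3 Stability of RIPr Bets

Regret depends on how quickly the bets change with $\theta$. The analysis in [11] uses a formula for the projection that is specific to intervals. The following inequality needs no formula. All proofs are in Appendix A.

**Lemma 1.** *Let $\mathcal U$ be a polytope, let $q,q'$ have support $\operatorname{supp}\mathcal U$, and let $e,e'$ be their RIPr bets. Then*

$$\sum_{x\in\operatorname{supp}\mathcal U}\sqrt{q(x)q'(x)}\Big(\log\frac{e'(x)}{e(x)}-\frac12\log\frac{q'(x)}{q(x)}\Big)^2\le\sum_x\Big(\sqrt{q(x)}-\sqrt{q'(x)}\Big)^2 .$$

Some polytopes behave better. Let $\mathbf 1_x$ be the unit vector of $x$. We call $\mathcal U$ an *exchange set* if, whenever $p,p'\in\mathcal U$ and $p(x)<p'(x)$, there are $y$ and $\eta>0$ with

$$p(y)>p'(y),\qquad p+\eta(\mathbf 1_x-\mathbf 1_y)\in\mathcal U,\qquad p'-\eta(\mathbf 1_x-\mathbf 1_y)\in\mathcal U .$$

This is the exchange axiom of discrete convex analysis [14]. Interval sets and $L^1$ balls in $\Delta(\mathcal X)$ satisfy it (Appendix A.1).

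**Lemma 2.** *For each history there are locally Lipschitz functions $u_x:\mathbb R^d\to\mathbb R$, $x\in\operatorname{supp}\mathcal U$, such that the RIPr bet $e^\theta$ is proportional to $(\exp u_x(\theta))_x$ and $\|\nabla u_x(\theta)\|_\infty\le L(\theta)$ for almost every $\theta$. One may always take $L(\theta)=B\sqrt n\exp(B\|\theta\|_1)$. For an exchange set one may take $L(\theta)=B$.*

## 4 Penalised Monitors

Fix $\sigma>0$ and let $t\ge1$. For scale bets, define the penalty

$$R_t(\theta)=\frac{\|\theta\|_2^2}{2\sigma^2}+\frac d2\log\big(1+\sigma^2B^2t\big).\tag{2}$$

For RIPr bets, put $\ell_t=d+4\log(2+2\log t)$ and define

$$R_t(\theta)=\frac{\|\theta\|_2^2}{2\sigma^2}+\frac d2\log\big(1+\sigma^2B^2\kappa(\theta)\,t\,\ell_t\big)+\frac{3d}2 .\tag{3}$$

Here $\kappa(\theta)=1$ if all uncertainty sets are exchange sets, and $\kappa(\theta)=2n\exp(2B\|\theta\|_1)+8d$ otherwise. The *penalised monitor* raises an alarm when $E_t\ge1/\alpha$, where

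$$E_0=1,\qquad E_t=\sup_{\theta\in\mathbb R^d}W_t^\theta\exp(-R_t(\theta)).$$

### 4.1 Performance Analysis

**Theorem 1.** *For every polytopic model and either construction, the penalised monitor is $\alpha$-valid for every $\alpha\in(0,1)$. Moreover, there is a wealth process $W$ with $W_t\ge E_t$ for all $t$. Hence, on every trajectory,*

$$\log W_T\ \ge\ \log E_T\ \ge\ \log W_T^\theta-R_T(\theta)\qquad\text{for all }T\ge1,\ \theta\in\mathbb R^d .$$

The penalty (2) is smaller than the bound (1) for every $T$. The penalty (3) is smaller for large $T$. The proof also applies to $\max\{E_t,W_t^{\rm ML}/2\}$, so one can retain (1) at small times at a cost of $\log2$.

**Corollary 1.** *Let $\tau_\alpha$ be the alarm time of the penalised monitor, let $b=\log(1/\alpha)$, and fix $\theta^*$ and $g>0$. On a trajectory with $\liminf_t t^{-1}\log W_t^{\theta^*}\ge g$, we have $\limsup_{\alpha\downarrow0}g\tau_\alpha/b\le1$. If $\log W^{\theta^*}_t\ge gt-O(1)$, then as $\alpha\downarrow0$,*

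$$g\tau_\alpha\le\begin{cases}b+\frac d2\log b+O(1)&\text{for scale bets},\\[2pt] b+\frac d2\log(b\log\log b)+O(1)&\text{for RIPr bets}.\end{cases}$$

The first statement extends the guarantee of [11, Corollary 1] to RIPr bets on all polytopic models.

### 4.2 Computation

The monitor needs only $E_t$, and it stays valid if the supremum is replaced by the value at any parameter fitted to the data. An optimisation error of $\eta$ in $\log E_t$ adds $\eta$ to the regret.

For scale bets, $\log W_t^\theta-R_t(\theta)$ is strongly concave in $\theta$, because $\max_p\log\mathbb E_p[w]$ is a maximum of convex functions. Its value and a supergradient are obtained from $t$ linear programs. For RIPr bets the objective need not be concave, and we do not claim an efficient exact algorithm.

## 5 Lower Bounds

All models in this section have one action and features with entries in $\{0,1\}$, so $B=1$. For a wealth process $W$, write

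$$\mathrm{Reg}_T(W)=\max_{\theta\in[0,1]^d}\log W_T^\theta-\log W_T .$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Let $d\ge1$, let $n\ge2$ be even, and let $T\ge d\lceil\log_2n\rceil$. There is a polytopic model on $n$ states in which, against RIPr bets, every wealth process $W$ has a trajectory with*

$$\mathrm{Reg}_T(W)\ge\frac d2\log\frac{nT}d-Cd .$$

*For $n=2$ the same holds against scale bets.*

The case $n=2$ is essentially Shtarkov's classical bound [19], and it matches (2). The dependence on $n$ is the new part. Taking $n=2^{\lfloor T/d\rfloor}$ gives regret at least $T/3-O(d)$.

**Theorem 3.** *Let $d\ge1$ and let $n\ge2$ be even. There is a polytopic model on $n$ states in which, against RIPr bets, every wealth process $W$ has a trajectory with*

$$\mathrm{Reg}_T(W)\ge\frac d2\log(nT\log\log T)-d\log d-44d\qquad\text{for infinitely many }T .$$

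*For $n=2$ it is an interval model.*

Thus (3) has the optimal dependence on both $T$ and $n$. The model in the proof repeatedly places a kink near the most plausible parameter. Occasionally, a fluctuation of iterated-logarithm size turns the kink into a narrow peak of wealth.

**Proposition 1.** *For either construction there are a two-state interval model, a parameter $\theta^*$ and a trajectory with $\log W_T^{\theta^*}-\log W_T^{\rm ML}\ge d\log T-O(1)$. For RIPr bets one can also arrange $\log W_t^{\theta^*}=gt+O(1)$ with $g>0$. The alarm time of the mixture then satisfies $g\tau_\alpha^{\rm ML}\ge b+d\log b-O(1)$, where $b=\log(1/\alpha)$.*

By Corollary 1, the penalised monitor asymptotically halves the delay beyond $b/g$ on this trajectory.

## 6 Related Work

*Betting against composite nulls.* The closest work is [11]. Bortolato [1] obtains $d\log t$ regret for log-linear bets against a simulator. Saha and Ramdas [18] obtain regret $\log\binom{T+n-1}{n-1}$ against all constant fair bets for one fixed total variation ball, without features. Corenflos [4] proves an additive $\log\log T$ price of anytime validity for a Gaussian location null, relative to fixed-horizon optimal e-variables. Our price is an additive $\frac d2\log\log\log T$, and it comes from non-smooth bets. Subtracting a regret bound from the best log-wealth in hindsight is an established way to obtain valid tests [3, 15].

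*Prediction under logarithmic loss.* For a known horizon, Cesa-Bianchi and Lugosi [2] obtain $\frac d2\log T$ for parametric classes from covering numbers. They also note that Bayesian mixtures can be suboptimal. See [8, 20] for later bounds with side information. Those works concern forecasting at a fixed horizon. Theorem 3 shows that $\frac d2\log T+O(1)$ cannot hold at all times for RIPr bets.

*Techniques.* We use the variational argument of [9], Robbins' normal mixture [17] over geometric time scales as in [7], and the radial integration behind Morrey's inequality [6]. The passage from $E$ to $W$ is the Snell envelope construction of [16], on which [11] also relies. Lemma 1 starts from the numeraire property of RIPr bets [13]. Continuity of numeraire portfolios was studied by Kardaras [10].

## 7 Conclusion

We have determined the worst-case regret against linear monitors up to terms independent of time and of the number of successors. We have not optimised the dependence of those terms on $d$ and $\theta$. Our lower bounds for general wealth processes concern regret rather than alarm times at one fixed level, and Theorem 3 uses a history-dependent model. Whether the RIPr rates can be attained in time polynomial in $d$ is left open.

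## A Proofs

### A.1 Proofs for Section 3

*Proof of Lemma 1.* Let $p,p'$ be the two projections, and put $z=\log(e'/e)-\frac12\log(q'/q)$. By fairness,

$$2\ge\mathbb E_p[e']+\mathbb E_{p'}[e]=\sum_x\Big(q\frac{e'}e+q'\frac e{e'}\Big)=\sum_x\sqrt{qq'}\cdot2\cosh z .$$

Now use $2\cosh z\ge2+z^2$ and $2-2\sum_x\sqrt{qq'}=\sum_x(\sqrt q-\sqrt{q'})^2$. ∎

*Proof of Lemma 2.* For a general polytope take $u_x(\theta)=\log e^\theta(x)$. Since $q_\theta$ is smooth and positive, Lemma 1 shows that $u_x$ is locally Lipschitz. It is therefore differentiable almost everywhere.

At a point where all $u_x$ are differentiable, apply Lemma 1 to $\theta$ and $\theta+\eta\mathbf 1_i$, divide by $\eta^2$, and let $\eta\to0$. With $v_x=\partial_i\log q_\theta(x)$ and norms in $L^2(q_\theta)$, this gives $\|\partial_iu-v/2\|\le\|v/2\|$. Hence $\|\partial_iu\|\le\|v\|$. Now $\|v\|^2$ is the variance of the $i$-th feature, which is at most $B^2$. So $|\partial_iu_x|\le B/\sqrt{q_\theta(x)}$, and the claim follows from $q_\theta(x)\ge\exp(-2B\|\theta\|_1)/n$.

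Next let $\mathcal U$ be an exchange set. For positive weights $w\le w'$, let $p$ and $p'$ maximise $\sum_xw_x\log p(x)$ and $\sum_xw'_x\log p'(x)$ over $\mathcal U$, with sums over $\operatorname{supp}\mathcal U$. We claim that $w/p\le w'/p'$.

If this fails at $x$, then $p(x)<p'(x)$. Take $y$ from the exchange property. First-order optimality of $p$ and $p'$ in the two exchange directions gives the outer inequalities in

$$\frac{w_x}{p(x)}\le\frac{w_y}{p(y)}<\frac{w'_y}{p'(y)}\le\frac{w'_x}{p'(x)},$$

which is a contradiction.

Thus $w\mapsto w/p$ is monotone, and it is homogeneous of degree one. Since $w(\theta)\le\exp(B\|\theta-\theta'\|_1)\,w(\theta')$, the function $u_x(\theta)=\log(w_x(\theta)/p^*_\theta(x))$ is $B$-Lipschitz for $\|\cdot\|_1$. ∎

*Examples of exchange sets.* For an interval set, any $y$ with $p(y)>p'(y)$ works.

For $L^1$ balls we recall the standard argument. The ball of radius $2r$ around $p_0$ is $\{p\in\Delta(\mathcal X):p(S)\le v(S)\text{ for all }S\}$, where $v(\varnothing)=0$ and otherwise $v(S)=\min\{1,p_0(S)+r\}$. The function $v$ is submodular. Hence the sets that are tight for a given $p$, which include $\varnothing$ and $\mathcal X$, are closed under union and intersection.

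Let $S$ be the smallest $p$-tight set containing $x$, and let $S'$ be the largest $p'$-tight set avoiding $x$. Then

$$p(S\setminus S')\ge v(S)-v(S\cap S')\ge v(S\cup S')-v(S')\ge p'(S\setminus S').$$

As $x\in S\setminus S'$ and $p(x)<p'(x)$, some $y\in S\setminus S'$ has $p(y)>p'(y)$. Neither exchange increases the mass of a tight set, so both are feasible for small $\eta$.

### A.2 Proofs for Section 4

Let $\nu=\mathcal N(0,\sigma^2I_d)$. For a distribution $\rho$ and a $\rho$-integrable function $f$, Jensen's inequality gives

$$\log\int\exp(f)\,d\nu\ge\mathbb E_\rho[f]-\mathrm{KL}(\rho\|\nu).\tag{4}$$

**Lemma 3.** *For either construction and every consistent $P$, there is a nonnegative $P$-supermartingale $Z$ with $Z_0=1$ and $Z_t\ge E_t$ almost surely.*

*Proof.* Let $p_j=P(X_j=\cdot\mid H_{j-1})$, and define

$$M_t^\theta=\prod_{j=1}^t\frac{e^\theta(X_j;H_{j-1})}{\mathbb E_{p_j}[e^\theta(\cdot\,;H_{j-1})]} .$$

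This is a $P$-martingale, and $M_t^\theta\ge W_t^\theta$ by fairness. Write $F_t(\theta)=\log M^\theta_t$. It suffices to construct $Z$ with $\log Z_t\ge F_t(\theta^*)-R_t(\theta^*)$ for all $t\ge1$ and all $\theta^*$.

**Scale bets.** Take $Z_t=\int M_t^\theta\,d\nu(\theta)$. The maximum over the uncertainty set cancels in $M_t^\theta$. So $F_t$ is smooth, and $-\partial_i^2F_t$ is a sum of $t$ variances of variables bounded by $B$. Consequently $F_t(\theta)+\frac{tB^2}2\|\theta-\theta^*\|_2^2$ is subharmonic.

For $\rho=\mathcal N(\theta^*,\varepsilon^2I_d)$, the mean value inequality gives $\mathbb E_\rho[F_t]\ge F_t(\theta^*)-dtB^2\varepsilon^2/2$. Also,

$$\mathrm{KL}(\rho\|\nu)=\frac{\|\theta^*\|_2^2}{2\sigma^2}+\frac d2\Big(\frac{\varepsilon^2}{\sigma^2}-1+\log\frac{\sigma^2}{\varepsilon^2}\Big).$$

Choosing $\varepsilon^2=\sigma^2/(1+\sigma^2B^2t)$ in (4) yields exactly (2).

**RIPr bets.** Let $L$ be the bound from Lemma 2 that corresponds to the choice of $\kappa$.

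*Step 1: betting on the gradient.* There are countably many histories. So, for almost every $\theta$, all the functions $u_x$ of Lemma 2 are differentiable at $\theta$ and satisfy its bound. Fix such a $\theta$, and let $Q_\theta$ be the law with density process $M^\theta$ relative to $P$.

Put $S_t=\nabla F_t(\theta)$. Its $j$-th increment is $\nabla u_{X_j}(\theta)$ minus the conditional mean of this vector under $Q_\theta$ given $H_{j-1}$. By Hoeffding's lemma,

$$\exp\big(\lambda S_{t,i}-\lambda^2L(\theta)^2t/2\big)$$

is a $Q_\theta$-supermartingale for every $\lambda\in\mathbb R$ and every coordinate $i$. Integrate over $\lambda\sim\mathcal N(0,2^{-k}L(\theta)^{-2})$, and then average over $i$ and $k$. This gives the $Q_\theta$-supermartingale

$$G_t^\theta=\frac1d\sum_{i=1}^d\sum_{k\ge0}\frac{(1+t/2^k)^{-1/2}}{(k+1)(k+2)}\exp\Big(\frac{S_{t,i}^2}{2L(\theta)^2(t+2^k)}\Big),\qquad G_0^\theta=1 .$$

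Therefore

$$Z_t=\frac12\int M_t^\theta\,(1+G_t^\theta)\,d\nu(\theta)$$

is a $P$-supermartingale with $Z_0=1$.

To bound $G_t^\theta$ from below, keep only $k=\lfloor\log_2t\rfloor$. For this $k$ we have $t+2^k\le2t$, $1+t/2^k\le3$ and $\sqrt3(k+1)(k+2)\le(2+2\log t)^2$. Jensen's inequality in $i$ then gives

$$\log G_t^\theta\ge\frac{\|\nabla F_t(\theta)\|_2^2}{4dL(\theta)^2t}-\frac{\ell_t}2 .$$

Since $d/\ell_t\le1$, we have $1+G\ge G^{d/\ell_t}$. Now (4) implies

$$\log Z_t\ge\mathbb E_\rho\Big[F_t+\frac{\|\nabla F_t\|_2^2}{4L^2t\ell_t}\Big]-\frac d2-\mathrm{KL}(\rho\|\nu)-\log2 .\tag{5}$$

*Step 2: recovering the value at $\theta^*$.* Put

$$A=1+\sigma^2B^2\kappa(\theta^*)t\ell_t,\qquad\varepsilon^2=\frac{d\sigma^2}{2A}.$$

Let $\rho$ be the law of $\theta^*+\varepsilon YU$, where $Y$ is exponential with mean one and $U$ is an independent uniform unit vector.

We first check that $\mathbb E_\rho[L^2]\le B^2\kappa(\theta^*)$. This is immediate for exchange sets. Otherwise $A\ge8\sigma^2B^2d^2$, so $2B\sqrt d\,\varepsilon\le\frac12$. Hence

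$$\mathbb E_\rho[L^2]\le B^2n\exp(2B\|\theta^*\|_1)\,\mathbb E[\exp(Y/2)]\le B^2\kappa(\theta^*).$$

As $\|\nabla F_t\|_\infty\le2tL$ almost everywhere, the gradient is $\rho$-integrable.

For a unit vector $u$, the function $f(r)=F_t(\theta^*+ru)$ is locally Lipschitz. For almost every $u$ it satisfies $f'(r)=u\cdot\nabla F_t(\theta^*+ru)$ for almost every $r$. By Fubini's theorem,

$$\mathbb E[f(\varepsilon Y)]-f(0)=\int_0^\infty f'(r)\exp(-r/\varepsilon)\,dr=\varepsilon\,\mathbb E[f'(\varepsilon Y)].$$

Averaging over $u$ gives $\mathbb E_\rho[F_t]\ge F_t(\theta^*)-\varepsilon\,\mathbb E_\rho\|\nabla F_t\|_2$. Using $y^2/(4a)-\varepsilon y\ge-a\varepsilon^2$ with $a=L^2t\ell_t$, we obtain

$$\mathbb E_\rho\Big[F_t+\frac{\|\nabla F_t\|_2^2}{4L^2t\ell_t}\Big]\ge F_t(\theta^*)-\varepsilon^2B^2\kappa(\theta^*)t\ell_t .\tag{6}$$

*Step 3: the divergence.* At distance $r$ from $\theta^*$, the density of $\rho$ is

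$$\frac{\Gamma(d/2)\exp(-r/\varepsilon)}{2\pi^{d/2}\,\varepsilon\, r^{d-1}} .$$

We have $\mathbb E[Y^2]=2$ and $\mathbb E[\log Y]=-\gamma$, where $\gamma=0.577\ldots$ is Euler's constant. Therefore

$$\mathrm{KL}(\rho\|\nu)+\log2=\frac{\|\theta^*\|_2^2}{2\sigma^2}+\frac{\varepsilon^2}{\sigma^2}+\frac d2\log\frac{2\sigma^2}{\varepsilon^2}+\log\Gamma(d/2)-1+(d-1)\gamma .$$

Stirling's bound gives

$$\log\Gamma(d/2)\le\frac d2\log\frac d2-\frac d2+\frac12\log\frac{4\pi}d+\frac1{6d},$$

and the last two terms sum to less than $1+\gamma$. Hence

$$\mathrm{KL}(\rho\|\nu)+\log2\le\frac{\|\theta^*\|_2^2}{2\sigma^2}+\frac{\varepsilon^2}{\sigma^2}+\frac d2\log(2A)+d\Big(\gamma-\frac12\Big).\tag{7}$$

Insert (6) and (7) into (5). The two terms containing $\varepsilon^2$ sum to $\varepsilon^2A/\sigma^2=d/2$, so

$$F_t(\theta^*)-\log Z_t\le\frac{\|\theta^*\|_2^2}{2\sigma^2}+\frac d2\log A+d\Big(\frac12+\gamma+\frac{\log2}2\Big)\le R_t(\theta^*).\qquad∎$$

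*Proof of Theorem 1.* Validity follows from Lemma 3 and Ville's inequality, which gives $P(\sup_tZ_t\ge1/\alpha)\le\alpha$.

To construct $W$, fix a horizon $K$. Define functions of $(h_{t-1},x_t)$ backwards in time by $V_K^K=E_K$ and

$$V_t^K=\max\Big\{E_t,\ \max_{a_t\in\mathcal A}\ \max_{p\in\delta(h_t)}\mathbb E_p\big[V^K_{t+1}(h_t,\cdot)\big]\Big\}.$$

For each initial state, the maximisers define a consistent law $P$ and a stopping time $\tau\le K$ with $V_0^K=\mathbb E_P[E_\tau]$. Lemma 3 and optional stopping give $V_0^K\le1$. Since $E_0=1$, we have $V_0^K=1$.

The values increase with $K$. Their limit $W$ satisfies $W_0=1$, $W_t\ge E_t>0$ and $\mathbb E_p[W_{t+1}(h_t,\cdot)]\le W_t$ for all $p\in\delta(h_t)$. By induction, $W_t$ is finite along every trajectory that stays in the supports. So the ratios $W_{t+1}/W_t$ are fair bets, and $W$ is a wealth process. ∎

*Proof of Corollary 1.* Since $R_t(\theta^*)=o(t)$, the first assumption gives $\liminf_tt^{-1}\log E_t\ge g$, and the first claim follows.

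Now suppose that $\log W_t^{\theta^*}\ge gt-c$ for all $t$. Put $t_0=\lceil2b/g\rceil$ and $t_1=\lceil(b+c+R_{t_0}(\theta^*))/g\rceil$. For large $b$ we have $t_1\le t_0$. As $R_t$ increases with $t$, this gives $\log E_{t_1}\ge b$. So $\tau_\alpha\le t_1$, and it remains to substitute (2) or (3). ∎

### A.3 Proofs for Section 5

Let $n=2m$ and $\mathcal X=\{0,1\}\times\{1,\dots,m\}$. Let $s(z)=1/(1+\exp(-z))$. On $[0,1]$ we have $s\in[\frac12,\frac34]$ and $s'\in[\frac3{16},\frac14]$.

In a *round for coordinate $i$*, the outcome $(y,j)$ has features $y\mathbf 1_i$. Under $q_\theta$, the bit $y$ is then Bernoulli with mean $s(\theta_i)$, and $j$ is independent and uniform. We use two kinds of rounds.

* In a *plain round*, the uncertainty set contains only the uniform distribution. The RIPr bet is $nq_\theta$.
* In a *probe at $z\in[0,1]$*, put $c=s(z)$ and $f(y,j)=a_j(y-c)$, where $a_1=1$ and $a_j=m^{-1/2}$ for $j>1$. The uncertainty set is $\mathcal U^=$, $\mathcal U^\le$ or $\mathcal U^\ge$, defined by $\mathbb E_p[f]=0$, $\mathbb E_p[f]\le0$ or $\mathbb E_p[f]\ge0$, respectively.

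All these sets are polytopes with full support. For $m=1$ they are interval sets.

**Lemma 4.** *Consider a probe at $z$ for coordinate $i$. Let $\theta_i\in[0,1]$ and $\zeta=\theta_i-z$. There is a number $\lambda$, continuous in $\theta_i$ and with the sign of $\zeta$, such that the RIPr bets for $\mathcal U^=$, $\mathcal U^\le$, $\mathcal U^\ge$ are $1+\lambda f$, $1+\max\{\lambda,0\}f$, $1+\min\{\lambda,0\}f$, respectively. Moreover,*

$$\min\Big\{\frac12,\frac{\sqrt m\,|\zeta|}{22}\Big\}\le|\lambda|\le32\sqrt m\,|\zeta|,\qquad \sqrt m\,|\zeta|\,\min_x\big(1+\lambda f(x)\big)\le43 .\tag{8}$$

*Proof.* Write $q=q_\theta$. The function $\lambda\mapsto\mathbb E_q\log(1+\lambda f)$ is strictly concave on $(-1/(1-c),1/c)$ and tends to $-\infty$ at both ends. Let $\lambda$ be its maximiser and put $e=1+\lambda f$. Then $\mathbb E_q[f/e]=0$, and hence $\mathbb E_q[1/e]=1$. So $p^*=q/e$ belongs to $\mathcal U^=$.

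Whenever $\mathbb E_p[e]\le1$, Jensen's inequality gives $\mathbb E_q\log(p/p^*)\le\log\mathbb E_p[e]\le0$. Thus $p^*$ is the projection onto $\mathcal U^=$. It is also the projection onto $\mathcal U^\le$ if $\lambda\ge0$, and onto $\mathcal U^\ge$ if $\lambda\le0$. Continuity of $\lambda$ follows from Lemma 1.

From $f=f/e+\lambda f^2/e$ we get

$$\mathbb E_q[f]=\lambda\,\mathbb E_q[f^2/e].\tag{9}$$

Since $\mathbb E_q[f]=(s(\theta_i)-c)\sum_ja_j/m$, the numbers $\lambda$, $\mathbb E_q[f]$ and $\zeta$ have the same sign. In the two remaining one-sided cases, $q$ therefore lies in the uncertainty set and the bet is $1$.

Finally, $\sum_ja_j\in[\sqrt m,2\sqrt m]$ and $\sum_ja_j^2\in[1,2]$, so

$$\frac{3|\zeta|}{16\sqrt m}\le|\mathbb E_q[f]|\le\frac{|\zeta|}{2\sqrt m},\qquad\frac1{16m}\le\mathbb E_q[f^2]\le\frac2m .$$

Insert these bounds into (9). The lower bound on $|\lambda|$ follows because $|\lambda|\le\frac12$ implies $e\ge\frac12$. The upper bound follows from $e\le4$. The last claim follows from $|\lambda|\le4$ and $\mathbb E_q[f^2/e]\le\mathbb E_q[f^2]/\min_xe(x)$. ∎

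Fix an initial state. Let $P$ draw uniformly in plain rounds. In a probe, let it draw $(1,1)$ with probability $c$ and $(0,1)$ otherwise. Then $P$ is consistent, and each of the bets above has conditional mean exactly one. So $W^\theta$ is the density process of a law $Q_\theta$ relative to $P$.

We also use the following bound for $0\le j\le N$ and $0<r<1$:

$$\binom Njr^j(1-r)^{N-j}\ge\frac1{\sqrt{2N}}\exp\Big(-\frac{(j-Nr)^2}{Nr(1-r)}\Big).\tag{10}$$

It follows from $\mathrm{KL}\le\chi^2$ and $\binom Nj\ge(2N)^{-1/2}\exp(N\mathrm h(j/N))$, where $\mathrm h$ is the binary entropy [5, Lemma 17.5.1].

*Proof of Theorem 2.* First let $d=1$. Let $D\ge0$ be the largest integer with $2^D\le\sqrt m/1400$, or $D=0$ if there is none. Then $\sqrt m/2800\le2^D\le\sqrt m$, and $N=T-D\ge T/2$.

All rounds are probes with $\mathcal U^=$. The first $D$ rounds bisect $[0,1]$. Each probes the midpoint of the current interval, and keeps the right half if $y=1$ and the left half otherwise. The last $N$ rounds probe the midpoint $z$ of the final interval $I$.

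Fix one of the $2^D$ possible intervals $I$, and let $\theta\in[z,z+2^{-D}/4]$. Consider the bisection points on the way to $I$ that lie on one side of $\theta$. The nearest is at distance at least $2^{-D}/4$. The gaps between consecutive ones are powers of two that are at least $2^{-D}$ and increase strictly away from $I$. So the $r$-th nearest is at distance at least $2^{r-3-D}$.

At each of these points, the outcome that leads away from $I$ minimises $1+\lambda f$. Its conditional $Q_\theta$-probability is therefore at most this minimum. By (8), the bisection misses $I$ with $Q_\theta$-probability at most

$$2\sum_{r\ge1}\frac{43\cdot2^{D+3-r}}{\sqrt m}=\frac{688\cdot2^D}{\sqrt m}\le\frac12$$

if $D\ge1$. If $D=0$, it cannot miss.

Given that the bisection ends in $I$, the last $N$ bits are independent under $Q_\theta$, with mean $c+c(1-c)\lambda$. As $\theta$ ranges over $[z,z+2^{-D}/4]$, Lemma 4 shows that $\lambda$ covers $[0,\frac1{88}]$. So the mean covers $[c,c+\frac1{470}]$. By (10) with $r=j/N$,

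$$\sum_{j=0}^N\ \max_{r\in[c,c+1/470]}\binom Njr^j(1-r)^{N-j}\ge\max\Big\{1,\frac{N/470-1}{\sqrt{2N}}\Big\}\ge c_0\sqrt N$$

for an absolute constant $c_0>0$. Summing over $I$ gives

$$\mathbb E_P\Big[\max_{\theta\in[0,1]}W_T^\theta\Big]=\sum_{x_1,\dots,x_T}\max_{\theta\in[0,1]}Q_\theta(x_1,\dots,x_T)\ge2^{D-1}c_0\sqrt N\ge c_1\sqrt{nT},$$

with $c_1>0$ absolute.

For general $d$, run this construction for each coordinate in turn, with $\lfloor T/d\rfloor$ rounds each. Fill the remaining time with plain rounds whose features are zero. The maximum factorises and the blocks are independent under $P$, so

$$\mathbb E_P\Big[\max_{\theta\in[0,1]^d}W_T^\theta\Big]\ge\Big(c_1\sqrt{nT/(2d)}\Big)^d .$$

Every wealth process has $\mathbb E_P[W_T]\le1$, so some trajectory has the claimed regret.

For $n=2$ we have $D=0$, and $\mathcal U^=$ is a singleton. Scale bets then also have mean one, and they induce bits with mean $s(\frac12+\theta_i)$. These means cover $[c,c+\frac1{470}]$, so the same calculation applies. ∎

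*Proof of Theorem 3.* Define

$$\overline W_t=\int_{[0,1]^d}W_t^\theta\,d\theta,\qquad Q=\int_{[0,1]^d}Q_\theta\,d\theta,\qquad\psi_t(\theta)=W_t^\theta/\overline W_t .$$

Under $Q$, the function $\psi_t$ is the posterior density of $\theta$. It is determined by the history, so the model may use it to choose later rounds.

*Step 1: the model.* Time is divided into epochs $k=2,3,\dots$. In epoch $k$ put

$$N=2^k,\qquad\xi=\sqrt{\frac{\log k}{88d}},\qquad J=\big\lceil\xi\sqrt{mN}\big\rceil .$$

The first stage of the epoch consists of $N$ plain rounds for each coordinate. Let $\psi$ be the posterior after this stage. Divide $[0,1]^d$ into $J^d$ cubes of side $1/J$. Let $K$ be a cube of largest $\psi$-mass, with ties broken by a fixed rule. Denote its mass by $\mu_k$ and its centre by $z$.

The second stage has two blocks for each coordinate $i$. One consists of $N$ probes at $z_i$ with $\mathcal U^\le$, and the other of $N$ probes at $z_i$ with $\mathcal U^\ge$. The epoch ends at a time $T_k\le6dN$.

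Let $\mathcal S_k$ be the event that the sum of $f$ over a block lies in $[-2\xi\sqrt N,-\xi\sqrt N]$ for every $\mathcal U^\le$ block, and in $[\xi\sqrt N,2\xi\sqrt N]$ for every $\mathcal U^\ge$ block. From now on, $k$ is large enough in terms of $d$ and $m$.

*Step 2: the event $\mathcal S_k$ creates a peak.* Let $\Lambda(\theta)$ be the factor by which $W^\theta$ changes in the second stage. Let $\lambda_i$ be the number from Lemma 4 for $\theta_i$ and $z_i$. The bets for coordinate $i$ differ from $1$ in at most one of its two blocks. On $\mathcal S_k$, the sum of $f$ in that block has the sign opposite to $\lambda_i$.

For $\theta\in K$, (8) gives $|\lambda_i|\le16/(\xi\sqrt N)\le\frac12$. Using $\log(1+v)\ge v-v^2$ for $|v|\le\frac12$, we get on $\mathcal S_k$

$$\log\Lambda(\theta)\ge-\sum_i\big(2\xi\sqrt N|\lambda_i|+N\lambda_i^2\big)\ge-33d\qquad(\theta\in K).\tag{11}$$

For every $\theta\in[0,1]^d$, the inequality $\log(1+v)\le v$ gives $\log\Lambda(\theta)\le-\xi\sqrt N\sum_i|\lambda_i|$ on $\mathcal S_k$. On the cube at integer offset $(j_1,\dots,j_d)$ from $K$, we have $|\theta_i-z_i|\ge|j_i|/(2J)$. Since $J\le2\xi\sqrt{mN}$, (8) yields

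$$\xi\sqrt N|\lambda_i|\ge\min\{\xi\sqrt N/2,\ |j_i|/88\}.$$

Every cube has mass at most $\mu_k$, so

$$\int\Lambda\psi\,d\theta\le\mu_k\Big(J\exp(-\xi\sqrt N/2)+\sum_{j\in\mathbb Z}\exp(-|j|/88)\Big)^d\le178^d\mu_k .$$

Together with (11), this shows that $K$ has posterior mass at least $\exp(-39d)$ at time $T_k$. Hence

$$\max_{\theta\in[0,1]^d}\psi_{T_k}(\theta)\ge\exp(-39d)\,J^d\qquad\text{on }\mathcal S_k.\tag{12}$$

*Step 3: peaks recur.* Condition on the history at the end of the first stage of epoch $k$. Under $P$, the $2d$ blocks are independent, and the sum of $f$ in each is a centred binomial variable. Its target interval contains at least $\xi\sqrt N-1\ge\sqrt{2N}$ possible values. By (10), it is hit with probability at least $\exp(-22\xi^2)$.

So $\mathcal S_k$ has conditional $P$-probability at least $\exp(-44d\xi^2)=k^{-1/2}$. The conditional density of $Q$ relative to $P$ over the second stage is $\int\Lambda\psi\,d\theta$. By (11), the conditional $Q$-probability of $\mathcal S_k$ is therefore at least

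$$\exp(-33d)\,\mu_k\,k^{-1/2}.\tag{13}$$

To bound $\mu_k$, let $\bar y_i$ be the mean of the first-stage bits for coordinate $i$. Consider the box of all $\theta\in[0,1]^d$ with $|s(\theta_i)-\bar y_i|\le\sqrt{(\log k)/N}$ for every $i$. Under $Q_\theta$ these bits are independent with mean $s(\theta_i)$. By Hoeffding's inequality, the posterior mass outside the box has $Q$-expectation at most $2dk^{-2}$. Markov's inequality and the Borel–Cantelli lemma show that, $Q$-almost surely, the box has mass at least $\frac12$ for all large $k$.

The sides of the box are at most $11\sqrt{(\log k)/N}$, so it meets $O((\log k)^d)$ cubes. Hence $\mu_k\ge k^{-1/2}$ for all large $k$, almost surely. The bounds (13) therefore have a divergent sum. By Lévy's conditional Borel–Cantelli lemma, $\mathcal S_k$ occurs infinitely often, $Q$-almost surely.

*Step 4: conclusion.* Let $W$ be any wealth process. Then $W/\overline W$ is a nonnegative $Q$-supermartingale that starts at one. By Ville's inequality, it stays below $2$ with probability at least $\frac12$. So there is a trajectory on which it stays below $2$ and $\mathcal S_k$ occurs infinitely often. For those $k$, (12) gives

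$$\mathrm{Reg}_{T_k}(W)\ge d\log J-39d-\log2 .$$

For large $k$ we have $\log k\ge\log\log T_k$, so $J^2\ge nT_k\log\log T_k/(1056d^2)$. Substituting this proves the theorem. ∎

*Proof of Proposition 1.* Take $m=1$. For RIPr bets, let $\theta^*=(\log2,\dots,\log2)$. In each period, give every coordinate five rounds:

* three plain rounds with outcomes $1,1,0$;
* a probe at $\log2$ with $\mathcal U^\le$ and outcome $0$;
* a probe at $\log2$ with $\mathcal U^\ge$ and outcome $1$.

Here $c=\frac23$, and projecting a two-point distribution clips its mean. For any real $\theta_i$, with $r=s(\theta_i)$, these rounds multiply the wealth by

$$8r^2(1-r)\min\{\tfrac32r,\,3(1-r)\}\le\tfrac{32}{27}\min\{\tfrac32r,\,3(1-r)\}.$$

At $\theta^*$ the factor is $\frac{32}{27}$, so $\log W_t^{\theta^*}=gt+O(1)$ with $g=\frac15\log\frac{32}{27}$. Since $d\theta_i=dr/(r(1-r))$,

$$\int_{\mathbb R}\min\{\tfrac32r,\,3(1-r)\}^k\,d\theta_i\le\frac3k+\frac3{2k}.$$

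The Gaussian density is bounded, so after $k$ periods $W^{\rm ML}\le O(k^{-d})\,W^{\theta^*}$. No realised payoff exceeds $2$, so incomplete periods cost only a constant factor. Thus $\log W_t^{\rm ML}\le gt-d\log t+O(1)$ for all $t\ge1$. At $t=\tau_\alpha^{\rm ML}$ this first gives $gt\ge b-O(1)$, and then $gt\ge b+d\log b-O(1)$.

For scale bets, take $\theta^*=0$ and the uncertainty set $\{p:\frac13\le p(y=1)\le\frac23\}$. In each period, give every coordinate two rounds with outcomes $1,0$. By the weighted AM–GM inequality, these rounds multiply the wealth by at most $\exp(-|\theta_i|/3)$. After $k$ periods we get $W^{\rm ML}=O(k^{-d})$, whereas $W^{\theta^*}=1$. Payoffs are at most $3$, so incomplete periods again cost only a constant factor. ∎
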